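# A HYBRID METHOD THAT SOLVES LINEARLY CONSTRAINED CONVEX PROBLEMS EXACTLY WITH poly(m) log log κ ACTIVE SET SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** An active set method guesses which of $m$ linear inequalities are tight, solves the resulting equality constrained subproblem, and guesses again. We study how many guesses are needed when the objective is differentiable and convex, or merely pseudoconvex, and every consistent subproblem has a minimizer that is computed exactly. We give a deterministic hybrid method, in which interior points select the working sets, that finds an exact solution after $O(m^7\log m+m^5\log\log\kappa)$ subproblems. Here $\kappa$ is the ratio of the largest to the smallest positive slack at a solution. The bound does not otherwise depend on the objective or the dimension, and no nondegeneracy is assumed. The computation between subproblems is exponential in $m$. Given an upper bound $\bar\kappa$ on $\kappa$, a variant needs only polynomially many arithmetic operations besides its subproblems, with $\log\bar\kappa$ in place of $\log\log\kappa$.

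## 1. Introduction

Sagara and Fukushima [17] combined interior point steps with an active set strategy for linearly constrained nonlinear least squares. They hoped that guidance from the interior would remove the combinatorial difficulty of finding the right active set, but proved only finite termination. This difficulty is common to primal [9, 14], dual [10] and primal-dual [4] active set methods. Disser and Mosis [5] give exponential examples for the Lawson–Hanson method. Bach et al. [1] show that every pivot rule is exponential when a convex function is maximized.

Known upper bounds are also large. Gärtner and Schurr [8] show that the subproblems of a strictly convex program with nonnegative variables define a unique sink orientation of a cube. The algorithm of Szabó and Welzl [18] then needs $O(1.61^m)$ subproblems. Gärtner's randomized scheme [7] for abstract optimization problems takes $e^{O(\sqrt m)}$ improving steps in expectation. Cutting plane methods [11] give approximate solutions, from which the active set can be identified under an error bound [6], but the accuracy required depends on the conditioning of the problem.

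We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad y(x):=b-A^Tx\ge 0, \tag{1.1}$$

where $A\in\mathbb R^{n\times m}$ and $m\ge2$. Bounds on the variables are counted among the $m$ constraints. In [17], $f=\frac12\|F\|^2$. For a working set $W\subseteq\{1,\dots,m\}$, the subproblem is

$$S(W):\qquad \text{minimize } f(x)\quad\text{subject to}\quad y_i(x)=0,\ i\in W. \tag{1.2}$$

This is problem (2.9) of [17]. We assume throughout:

- **(A1)** $f$ is differentiable and pseudoconvex on $\mathbb R^n$, that is, $f(x')<f(x)$ implies $\nabla f(x)^T(x'-x)<0$.
- **(A2)** Problem (1.1) has an optimal solution $x^*$, and $S(W)$ has one whenever its equations are consistent.

Every differentiable convex function satisfies (A1). Assumption (A2) holds if (1.1) is feasible and $f$ has bounded level sets. The method has access to $f$ only through a routine that returns some exact minimizer of $S(W)$, its value and its multipliers.

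Put $y^*=y(x^*)$. Let $\kappa$ be the least number, at least $4$, such that $y_i^*\le\kappa y_j^*$ whenever $y_j^*>0$. Our main result, Theorem 3.1, is that

$$O(m^7\log m+m^5\log\log\kappa) \tag{1.3}$$

subproblems suffice to solve (1.1) exactly, without knowledge of $\kappa$. This number is polynomial in $m$ even if $\kappa$ is doubly exponential in a power of $m$. No Lipschitz constant, growth constant or multiplier enters (1.3), and neither strict complementarity nor independence of the active constraints is needed. To our knowledge, no bound of this kind was known. The bounds of [7, 18] do not involve $\kappa$, but they are larger unless $\kappa$ is triply exponential in a power of $m$.

Bound (1.3) counts subproblems, not time. Like the fixed point algorithm of Chen, Li and Yannakakis [2], from which we take this outline, the method keeps an exponentially long list of candidates and discards part of it in each round. The main new ingredient is a procedure that separates any positive trial slack vector from $y^*$ with at most $m^2$ subproblems, and with a relative margin that depends on $m$ alone.

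The method is described in Section 2 and analyzed in Section 3. Section 4 gives the variant with polynomial arithmetic.

## 2. Algorithm

Solving $S(W)$ gives a point $x$, its value $v=f(x)$, and a vector $\lambda\in\mathbb R^m$ supported on $W$ with $\nabla f(x)+A\lambda=0$. Since $\lambda^Ty(x)=0$, we have $\lambda^Ty(x')=\nabla f(x)^T(x'-x)$ for all $x'$. Pseudoconvex functions are quasiconvex [15, Chapter 9], so

$$f(x')\le v\ \Rightarrow\ \lambda^Ty(x')\le0,\qquad f(x')<v\ \Rightarrow\ \lambda^Ty(x')<0. \tag{2.1}$$

If the equations of $S(W)$ are inconsistent, we put $v=+\infty$ and take $\lambda$ supported on $W$ with $A\lambda=0$ and $b^T\lambda=-1$. Then (2.1) still holds.

We begin with the idea. Let $E$ be a set of constraints known to be active at $x^*$, let $J$ be its complement, and let $p\in\mathbb R^J$ be positive. Suppose that earlier subproblems, with working sets containing $E$, gave the slack vectors $y^1,\dots,y^{t-1}$. Put

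$$C_t=p+\operatorname{cone}\{y^1_J,\dots,y^{t-1}_J\},\qquad C_1=\{p\}.$$

If $S(E\cup V)$ has a larger value than these subproblems, then (2.1) shows that $g=\lambda_J$ satisfies $g^Tp\ge g^Tq$ for all $q\in C_t$. The classical practice of adding blocking constraints [14] provides a point $q\in C_t$ with $q_V=0$, and hence $g^Tp\ge0$. This gives no margin when several constraints block at nearly the same time. We shall choose $V$ so that the vectors $q_V$ fill a whole box around zero.

For $u>0$ and an index set $Z$, write

$$\|z\|_{u,Z}=\max_{i\in Z}|z_i|/u_i,$$

which is zero if $Z$ is empty. This is the box version of the trust region norm of [17]. We write $|g|$ for the vector of absolute values, and use the constants

$$\rho=2m^2,\quad \Delta=4m\rho,\quad \epsilon=\frac1{4\rho},\quad \delta=\frac1{36m\Delta},\quad \theta=\Big(\frac{\delta^2}{64m^6}\Big)^2,\quad \eta=(\epsilon\theta)^{m^2},\quad \gamma=\frac{\eta}{2m}.$$

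Note that $\log(1/\gamma)=O(m^2\log m)$.

In the next two lemmas, $u>0$, $Z\subseteq J$, and $L\subseteq\mathbb R^J$ is a subspace on which $z\mapsto z_Z$ is injective. Both constructions take a number of operations polynomial in $m$. The first is the standard maximum volume argument [12].

**Lemma 2.1** *There are $V\subseteq Z$ and a basis $\{z^j: j\in V\}$ of $L$ such that $z^j_j=u_j$, $z^j_i=0$ for $i\in V\setminus\{j\}$, and $\|z^j\|_{u,Z}\le2$. Consequently every $z\in L$ satisfies*

$$z=\sum_{j\in V}(z_j/u_j)z^j,\qquad \|z\|_{u,Z}\le2m\|z\|_{u,V}. \tag{2.2}$$

**Proof.** Let $k=\dim L$, and let $Q$ have $k$ orthonormal columns spanning $\{(z_i/u_i)_{i\in Z}:z\in L\}$. Choose a set $V$ of $k$ rows successively, each farthest from the span of those already chosen. At each step the squared distances of all rows sum to at least one, so $|\det Q_V|\ge m^{-k/2}$.

If an entry of $QQ_V^{-1}$ exceeds $2$ in modulus, the corresponding row exchange at least doubles $|\det Q_V|$. Since $|\det Q_V|\le1$, there are $O(m\log m)$ exchanges. The final columns of $QQ_V^{-1}$ determine the $z^j$. □

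The second lemma moves $u$ along $L$ so that its trust region shrinks in every direction of $L$, while no component in $Z$ falls by more than a polynomial factor.

**Lemma 2.2** *There is $u'\in u+L$ such that $\theta u_i\le u'_i\le m^2u_i$ for $i\in Z$ and*

$$\|z\|_{u,Z}\le\delta\|z\|_{u',Z}\qquad\text{for all } z\in L. \tag{2.3}$$

**Proof.** Only the components in $Z$ matter, so we may work in $\mathbb R^Z$ and scale $u$ to the vector $\mathbf 1$ of ones. Let $\Psi(q)=\sum_i\sqrt{q_i}$. Starting from $q=\mathbf 1$, we maintain $q\in\mathbf 1+L$, $q\ge\theta\mathbf 1$ and $\Psi(q)\le m$. The last condition implies $q_i\le m^2$.

Apply Lemma 2.1 with $q$ in place of $u$. If $\|z^j\|_\infty\le\delta/m$ for all $j$, then (2.2) gives (2.3) with $u'=q$.

Otherwise some $z=z^j/2$ has $|z|\le q$ and a component with $|z_i|>\delta/(2m)$. For $|a|\le1$ we have $\frac12(\sqrt{1+a}+\sqrt{1-a})\le1-a^2/8$. Hence one of the two points $\hat q=q\pm z$ satisfies

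$$\Psi(\hat q)\le\Psi(q)-\frac{z_i^2}{8q_i^{3/2}}\le\Psi(q)-\frac{\delta^2}{32m^5}.$$

Replace $q$ by $(1-\theta)\hat q+\theta\mathbf 1$. The new value of $\Psi$ exceeds $\Psi(\hat q)$ by at most $m\sqrt\theta=\delta^2/(64m^5)$. Thus each replacement lowers $\Psi$ by at least $\delta^2/(64m^5)$, and there are at most $64m^6/\delta^2$ replacements. □

The following procedure returns either a solution or a cut.

**Procedure CUT$(E,p)$**

Put $u:=p$, $L:=\{0\}$ and $Z:=\emptyset$. For $t=1,2,\dots$, perform these steps.

1. Obtain $V$ and $\{z^j\}$ from Lemma 2.1 for $(u,L,Z)$. Solve $S(E\cup V)$ to get $v_t$ and $\lambda^t$ and, if $v_t$ is finite, $x^t$ and $y^t=y(x^t)$.
2. If $v_t=+\infty$ or $y^t\ge0$, stop as follows. Let $s$ be the least index with $v_s\ge v_t$. Return the point $x^t$ if $s=1$, and the vector $g=\lambda^s_J$ if $s>1$.
3. Let $i^*\in J$ maximize $-y^t_i/u_i$.

   (a) If $i^*\notin Z$, put
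   $$d:=\frac{u_{i^*}}{|y^t_{i^*}|}\,y^t_J,\qquad \tilde u:=u+(1-\epsilon)d,\qquad L^+:=L+\mathbb Rd,\qquad Z^+:=J.$$
   Obtain $u^+$ from Lemma 2.2 for $(\tilde u,L^+,J)$.

   (b) If $i^*\in Z$, put $d:=y^t_J/\|y^t_J\|_{u,Z}$ and
   $$\tilde u:=\begin{cases}u&\text{if }\ \|u-\sum_{j\in V}z^j\|_{u,Z}\ge1/4,\\ u+d/2&\text{otherwise.}\end{cases}$$
   Obtain $u^+$ from Lemma 2.2 for $(\tilde u,L,Z)$. Let $j^*\in Z$ maximize $u_j^+/u_j$, and put $L^+:=L$ and $Z^+:=Z\setminus\{j^*\}$.
4. Replace $(u,L,Z)$ by $(u^+,L^+,Z^+)$.

The main algorithm keeps a list $H$ of candidates for the direction of $y^*$. Their entries lie on a logarithmic grid, which is the source of the double logarithm in (1.3).

**Algorithm 1**

*Initialize.* Choose $\bar\kappa\ge4$. Put $H:=\Gamma^m$, where

$$\Gamma=\{0\}\cup\{(1-\gamma)^k: k=0,1,\dots,\lceil\gamma^{-1}\ln\bar\kappa\rceil\}.$$

*Repeat the following round.*

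1. Put $H_i:=\{h\in H:h_i>0\}$ and $J:=\{i:H_i\ne\emptyset\}$. Let $E$ be the complement of $J$.
2. Choose $p$ as in Proposition 3.3 below, and call CUT$(E,p)$. If $J$ is empty, $p$ is the empty vector.
3. If a point is returned, output it and stop. If a vector $g$ is returned, delete from $H$ every $h$ with
$$g^Th_J>\gamma|g|^Th_J. \tag{2.4}$$

## 3. Convergence

We first analyze CUT. Call $(u,L,Z)$ *$r$-admissible for $C$* if $u>0$ and every $z\in L$ with $\|z\|_{u,Z}\le r$ satisfies

$$u+z\in C,\qquad |z_i|\le u_i/2\quad\text{for all } i\in J\setminus Z. \tag{3.1}$$

In that case $z\mapsto z_Z$ is injective on $L$, because (3.1) applies to every multiple of a vector $z\in L$ with $z_Z=0$. Applying (3.1) to $2z$ also gives

$$z\in L,\ \ \|z\|_{u,Z}\le r/2\quad\Rightarrow\quad|z_i|\le u_i/4\quad\text{for all } i\in J\setminus Z. \tag{3.2}$$

**Proposition 3.1** *For any $E$ and $p>0$, CUT stops after at most $m^2$ subproblems. At the start of iteration $t$, the triple $(u,L,Z)$ is $\Delta$-admissible for $C_t$, and $u\ge\eta p$.*

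**Proof.** We first show that Lemma 2.2 turns a $\rho$-admissible triple $(\tilde u,L',Z')$ into a $\Delta$-admissible triple $(u^+,L',Z')$ for the same set $C$, with $u^+\ge\theta\tilde u$.

Write $u^+=\tilde u+w$, so that $w\in L'$ and $\|w\|_{\tilde u,Z'}\le m^2=\rho/2$. Let $z\in L'$ satisfy $\|z\|_{u^+,Z'}\le\Delta$. By (2.3), $\|z\|_{\tilde u,Z'}\le\delta\Delta\le\rho/2$. Hence $u^++z\in C$. For $i\notin Z'$, (3.2) gives $|w_i|,|z_i|\le\tilde u_i/4$. Thus $u_i^+\ge3\tilde u_i/4$ and $|z_i|\le u_i^+/2$, as required.

We now prove admissibility by induction on $t$. It is clear for $t=1$. In both cases of Step 3, $d$ is a positive multiple of $y_J^t$, $d_V=0$ and $d\ge-u$.

*Case (a).* Since $d\ne0$ and $d_V=0$, (2.2) shows that $d\notin L$. Also $\tilde u\ge\epsilon u$, $\tilde u_V=u_V$ and $\tilde u_{i^*}=\epsilon u_{i^*}$.

Let $z\in L$ and $\sigma\in\mathbb R$ satisfy $\|z+\sigma d\|_{\tilde u,J}\le\rho$. The components in $V$ give $\|z\|_{u,V}\le\rho$, so $\|z\|_{u,Z}\le\Delta/2$ by (2.2). Therefore $u+z\in C_t$, and $|z_{i^*}|\le u_{i^*}/4$ by (3.2). Component $i^*$ gives

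$$|z_{i^*}-\sigma u_{i^*}|\le\rho\epsilon u_{i^*}=u_{i^*}/4.$$

Hence $|\sigma|\le1/2$, and

$$\tilde u+z+\sigma d=(u+z)+(1-\epsilon+\sigma)d\in C_{t+1}.$$

So $(\tilde u,L^+,J)$ is $\rho$-admissible for $C_{t+1}$, and $(u^+,L^+,J)$ is $\Delta$-admissible.

*Case (b).* Here $\tilde u\ge u/2$, and $\tilde u_i\le3u_i/2$ for $i\in Z$. If $z\in L$ and $\|z\|_{\tilde u,Z}\le\rho$, then $\|z\|_{u,Z}\le3\rho/2\le\Delta/2$. Thus $\tilde u+z\in C_{t+1}$, and $|z_i|\le u_i/4\le\tilde u_i/2$ for $i\notin Z$. So $(\tilde u,L,Z)$ is $\rho$-admissible for $C_{t+1}$, and $(u^+,L,Z)$ is $\Delta$-admissible.

It remains to show that $j^*$ may be removed from $Z$. The vector $a=\tilde u-\sum_{j\in V}z^j$ vanishes on $V$. Since $\|d\|_{u,Z}=1$, the choice of $\tilde u$ ensures $\|a\|_{u,Z}\ge1/4$. The vector $u^+-a$ lies in $L$ and agrees with $u^+$ on $V$. By (2.2),

$$1/4\le\|a\|_{u,Z}\le(2m+1)\|u^+\|_{u,Z}.$$

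Hence $u^+_{j^*}\ge u_{j^*}/(12m)$. For every $z\in L$, (2.3) now yields

$$\frac{|z_{j^*}|}{u^+_{j^*}}\le12m\|z\|_{u,Z}\le18m\|z\|_{\tilde u,Z}\le18m\delta\|z\|_{u^+,Z}=\frac{\|z\|_{u^+,Z}}{2\Delta}.$$

It follows that $\|z\|_{u^+,Z^+}=\|z\|_{u^+,Z}$, and that $|z_{j^*}|\le u^+_{j^*}/2$ when this norm is at most $\Delta$. So $(u^+,L,Z^+)$ is $\Delta$-admissible for $C_{t+1}$. This completes the induction.

Case (a) increases $\dim L$. Case (b) preserves $\dim L$ and decreases $|Z|$. The pair $(\dim L,|Z|)$ therefore never repeats. It starts at $(0,0)$ and afterwards satisfies $1\le\dim L\le|Z|\le m$. So there are at most $1+m(m+1)/2\le m^2$ iterations. Finally, $u^+\ge\theta\tilde u\ge\epsilon\theta u$ in both cases, which gives $u\ge\eta p$. □

**Proposition 3.2** *Suppose that $y^*_E=0$ and $p>0$. Then CUT$(E,p)$ returns either an optimal solution of (1.1) or a vector $g\ne0$ with*

$$g^Ty^*_J\le0,\qquad g^Tp\ge\eta\,|g|^Tp. \tag{3.3}$$

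**Proof.** At the last iteration $t$, either $v_t=+\infty$ or $x^t$ is feasible. Hence $v_t\ge f(x^*)$. The first subproblem is $S(E)$, for which $x^*$ is feasible, so $v_1\le f(x^*)$. If $s=1$, it follows that $v_t=f(x^*)$ and $x^t$ is optimal.

Let $s>1$. Since $f(x^*)\le v_s$ and $y_E^*=0$, (2.1) gives $g^Ty_J^*\le0$. For $l<s$ we have $v_l<v_s$ and $y^l_E=0$, so $g^Ty_J^l<0$. Thus $g\ne0$, and $g^Tp\ge g^Tq$ for all $q\in C_s$.

Take $u$, $Z$, $V$ and $z^j$ from iteration $s$, and put

$$z=\sum_{j\in V}(\operatorname{sign}g_j-1)z^j.$$

Then $\|z\|_{u,Z}\le4m\le\Delta$, so $q=u+z$ lies in $C_s$ by Proposition 3.1. The vector $g$ is supported on $V$, where $q_j=u_j\operatorname{sign}g_j$. Consequently

$$g^Tp\ge g^Tq=|g|^Tu\ge\eta|g|^Tp.\qquad\square$$

Next we choose $p$. The candidates have widely different scales, so we first balance them by minimizing a tropical Fermat–Weber function (cf. [3]). We then use the centerpoint theorem [16]: for a positive measure with finite support in $\mathbb R^k$, the convex hull of the support contains a point such that every closed half-space containing that point carries at least $1/(k+1)$ of the mass.

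**Proposition 3.3** *Suppose that $J\ne\emptyset$ in a round of Algorithm 1. There is $p>0$ with the following property. If $g\ne0$ and $g^Tp\ge\eta|g|^Tp$, and $\phi_i$ is the fraction of $H_i$ satisfying (2.4), then*

$$\sum_{i\in J}\phi_i\ge\frac1{m+1}.$$

**Proof.** All candidates vanish outside $J$, so we regard them as vectors in $\mathbb R^J$. Let $\mu$ be the average of the uniform distributions on the sets $H_i$, $i\in J$. Define

$$\Phi(w)=\int\max_{j:\,h_j>0}(\ln h_j-w_j)\,d\mu(h)+\frac1{|J|}\sum_{i\in J}w_i .$$

On $H_i$ the integrand is at least $\ln h_i-w_i$, so $\Phi$ is bounded below. Being convex and piecewise linear with finitely many pieces, $\Phi$ has a minimizer $w$. Put $\omega_j=e^{w_j}$.

For a nonzero candidate $h$, let $\hat h=h/\max_j(h_j/\omega_j)$, so that $0\le\hat h\le\omega$. Let $G_j$ consist of the nonzero candidates with $\hat h_j=\omega_j$. The one-sided derivative of $\Phi$ in the direction that decreases $w_j$ is $\mu(G_j)-1/|J|$. Hence $\mu(G_j)\ge1/|J|$.

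Let $c^j$ be a centerpoint of the vectors $\hat h$, $h\in G_j$, weighted by $\mu$. Then $c^j\ge0$ and $c^j_j=\omega_j$. We take

$$p=\frac1{|J|}\sum_{j\in J}c^j\ \ge\ \frac{\omega}{m}.$$

Given $g$, some $j$ has $g^Tc^j\ge g^Tp$. Therefore a set of candidates of measure at least $1/(|J|(m+1))$ satisfies

$$g^T\hat h\ge g^Tp\ge\frac\eta m|g|^T\omega>\gamma|g|^T\hat h.$$

These candidates satisfy (2.4). The measure of all candidates satisfying (2.4) is $\sum_i\phi_i/|J|$, which proves the assertion. □

Both $w$ and the $c^j$ can be found by finite linear programs that do not involve $f$. We now state the main result.

**Theorem 3.1** *Suppose that (A1) and (A2) hold.*

*(i) If $\bar\kappa\ge\kappa$, Algorithm 1 outputs an exact optimal solution of (1.1) after $O(m^7\log m+m^5\log\log\bar\kappa)$ subproblems.*

*(ii) Without any bound on $\kappa$, an exact optimal solution can be found deterministically with $O(m^7\log m+m^5\log\log\kappa)$ subproblems.*

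*The implied constants are absolute.*

**Proof.** Let $\bar y=y^*/\|y^*\|_\infty$, or $\bar y=0$ if $y^*=0$. The positive entries of $\bar y$ lie in $[1/\bar\kappa,1]$. So the initial list contains a candidate $h^*$ with

$$(1-\gamma)h^*\le\bar y\le h^*.$$

As long as $h^*\in H$, we have $y_E^*=0$, and Proposition 3.2 applies. Any returned vector $g$ then satisfies

$$g^Th_J^*\le g^T\bar y_J+\gamma|g|^Th_J^*\le\gamma|g|^Th_J^*.$$

Thus $h^*$ is never deleted, and any point that is output is optimal.

If $J$ is empty, CUT returns a point at its first iteration. To bound the number of other rounds, consider

$$\Theta=\sum_{i\in J}(1+\ln|H_i|).$$

Deleting a fraction $\phi_i<1$ of $H_i$ lowers its term by $-\ln(1-\phi_i)\ge\phi_i$. If $\phi_i=1$, the term disappears, which lowers $\Theta$ by at least one. By Proposition 3.3, each round that returns a vector therefore lowers $\Theta$ by at least $1/(m+1)$. Initially $\Theta\le m(1+m\ln|\Gamma|)$, and

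$$\ln|\Gamma|=O(m^2\log m+\log\log\bar\kappa).$$

So there are $O(m^5\log m+m^3\log\log\bar\kappa)$ rounds, each with at most $m^2$ subproblems. This proves (i).

For (ii), run Algorithm 1 with $\log_2\log_2\bar\kappa=2^km^2\log_2m$ for $k=0,1,\dots$. Abandon a run if it exceeds the bound in (i), if $S(E)$ is inconsistent, or if its output violates the Kuhn–Tucker conditions of (1.1). The last test needs no further subproblem, because $\nabla f(x^t)=-A\lambda^t$ is known.

By (A1) and linearity of the constraints, a point passes this test exactly when it is optimal. The process thus ends at the latest with the first run that has $\bar\kappa\ge\kappa$. Run $k$ uses $O(2^km^7\log m)$ subproblems, and summation gives (ii). □

For polynomial objectives, such as strictly convex sums of squares of polynomial residuals, $\kappa$ can be eliminated.

**Corollary 3.1** *Suppose that (A2) holds and that $f$ is a strictly convex polynomial of degree at most $D$. Suppose also that its coefficients and the entries of $A$ and $b$ are integers of modulus at most $2^\tau$, where $\tau\ge2$. Then $O(m^7\log m+m^5(n\log D+\log\tau))$ subproblems suffice to solve (1.1) exactly.*

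**Proof.** We use the following case of the main theorem of Jeronimo, Perrucci and Tsigaridas [13]. Let $N$ polynomial equations in $N\ge2$ variables have exactly one real solution, and let a further polynomial be nonzero there. Suppose that all degrees are at most an even number $\nu$, and that all coefficients are integers of modulus at most $M$, where $M\ge4N$. Then the further polynomial has modulus at least $(2^{4-N/2}M\nu^N)^{-N2^N\nu^N}$ at the solution.

Let $W$ index a maximal linearly independent set of constraints active at $x^*$, and let $A_W$ contain the corresponding columns. If $y_i^*>0$, the system

$$\nabla f(x)+A_W\lambda_W=0,\qquad y_W(x)=0,\qquad \zeta\,y_i(x)=1$$

has exactly one real solution, and it has $x=x^*$. Here $N\le2n+1$, and we may take $\nu=2D$ and $M=\max\{D2^\tau,4N\}$. Applying the bound to $y_i$ and to $\zeta$ gives $|\ln y_i^*|\le\tau D^{O(n)}$. Hence $\log\log\kappa=O(n\log D+\log\tau)$, and Theorem 3.1 applies. □

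## 4. A variant with polynomial arithmetic

Apart from its subproblems, CUT uses only polynomially many operations. The expensive part of Algorithm 1 is the list $H$. We can replace the list by an ellipsoid, at the price of one logarithm.

For an ellipsoid $\{q:(q-p)^TB^{-1}(q-p)\le1\}$ of dimension at most $m$ and a vector $a\ne0$, consider the part in which

$$a^T(q-p)\le\frac{\sqrt{a^TBa}}{4m}. \tag{4.1}$$

The shallow cut update [11, Section 3.3] takes $O(m^2)$ operations and encloses this part in an ellipsoid whose volume is at most $e^{-c/m}$ times the original volume. Here $c>0$ is an absolute constant. We call this operation *cutting with $a$*.

**Algorithm 2**

Choose $\bar\kappa\ge4$ and put $E:=\emptyset$. Each phase starts with the ball in $\mathbb R^J$ of center $\mathbf 1$ and radius $\sqrt m$. With $p$ the current center and $r_i=\sqrt{B_{ii}}$, repeat the first applicable step below.

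1. If $p_i+r_i<1/\bar\kappa$ for some $i\in J$, move $i$ to $E$ and start a new phase.
2. If $p_i\le r_i/(4m)$ for some $i\in J$, cut with the negative of the $i$th unit vector.
3. Call CUT$(E,p)$. If it returns a point, output it and stop. If it returns $g$, cut with $g$.

**Theorem 4.1** *Suppose that (A1) and (A2) hold and $\bar\kappa\ge\kappa$. Then Algorithm 2 outputs an exact optimal solution of (1.1) after $O(m^7\log m+m^5\log\bar\kappa)$ subproblems. The number of additional arithmetic operations, comparisons and square roots on real numbers is polynomial in $n$, $m$ and $\log\bar\kappa$.*

**Proof.** Let $\bar y$ be as in the proof of Theorem 3.1, and put $\xi=\eta/(5m\bar\kappa)$. We show that $y_E^*=0$ at all times, and that the ellipsoid always contains the cube $K=\bar y_J+[0,\xi]^J$. The initial ball of each phase contains $[0,2]^J$, and hence $K$.

In Step 1, $\bar y_i\le p_i+r_i<1/\bar\kappa$, so $y_i^*=0$. In Step 2, every nonnegative $q$ satisfies (4.1). In Step 3, the failure of the first two tests gives $p_i>1/(5m\bar\kappa)$ for all $i\in J$. By Proposition 3.2, a returned point is optimal, and a returned vector satisfies

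$$g^Tq\le\xi\|g\|_1\le\eta|g|^Tp\le g^Tp\qquad\text{for all } q\in K.$$

So $K$ again satisfies (4.1).

Comparison of the volumes of $K$ and the initial ball bounds the length of a phase by $O(m^2\log(m/\xi))$ steps. There are at most $m+1$ phases, and a phase with empty $J$ ends at its first subproblem. Each step uses at most $m^2$ subproblems, and $\log(m/\xi)=O(m^2\log m+\log\bar\kappa)$. This gives the stated count. The bound on the other operations follows from the constructions in Lemmas 2.1 and 2.2, with Gaussian elimination for inconsistent subproblems. □

## 5. Concluding Remark

Under (A1) and (A2), interior points can guide an active set method to an exact solution in a number of subproblems that is polynomial in $m$ and doubly logarithmic in the range of the optimal slacks. In this sense the expectation behind the hybrid method of [17] is correct, although our algorithm differs from theirs and does not cover general nonconvex residuals.

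The method changes many constraints at once and solves subproblems whose solutions are infeasible for (1.1). It is therefore not a pivot rule, and it does not conflict with the lower bounds of [1, 5]. Two questions remain open. One is whether the term $\log\log\kappa$ can be removed. The other is whether the count (1.3) can be attained with polynomial computation between subproblems.
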